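# The Generalized Conjugate Gradient Method with a Fixed Approximate Solver

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Conjugate Gradient Method of Concus and Golub [2] and Widlund [17] requires exact solves with the positive definite symmetric part $M$ of a real matrix $A$. We analyze it, in exact arithmetic, when $M$ is replaced by a fixed symmetric positive definite matrix $P$. The unchanged recurrence converges for all skew-symmetric parts and all initial guesses if and only if $2P-M$ is positive definite. When this holds and $P\ne M$, its worst-case convergence is algebraic, and we find the exact exponent. The variant of Diab, Frommer, and Kahl [3] converges linearly for all skew-symmetric parts if the condition number of $P^{-1}M$ is less than 4, and the constant 4 is sharp. Safeguarding one coefficient of that variant gives a parameter-free three-term recurrence that converges linearly for every such $P$ and is the original method when $P=M$.

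## 1. Introduction

Let $A=M-N$ be a real matrix of order $n$, with $M$ symmetric positive definite and $N$ skew-symmetric. Given a symmetric positive definite matrix $P$, consider the following iteration for $Ax=b$, in which $(y,z)$ is the Euclidean inner product:

$$
\begin{aligned}
&\text{CHOOSE } x^{(0)};\ \text{PUT } x^{(-1)}=0 \text{ AND } \omega_1=1\\
&\text{FOR } m=0,1,2,\ldots\\
&\qquad \text{SOLVE } Pv^{(m)}=b-Ax^{(m)}\\
&\qquad \rho_m=(Pv^{(m)},v^{(m)})\\
&\qquad \text{IF } m\ge1,\quad \omega_{m+1}=[1+\rho_m/(\rho_{m-1}\omega_m)]^{-1}\\
&\qquad x^{(m+1)}=(1-\omega_{m+1})x^{(m-1)}+\omega_{m+1}(x^{(m)}+v^{(m)})
\end{aligned}
\tag{1.1}
$$

For $P=M$ this is the Generalized Conjugate Gradient Method [2, 17]. Eisenstat [4] identified an affine subspace from which each of its iterates is a best approximation. He deduced that the errors $e^{(m)}=x^{(m)}-x$ satisfy

$$
\|e^{(m)}\|_M\le \frac{2\,\|e^{(0)}\|_M}{R(\Lambda)^m+[-R(\Lambda)]^{-m}},\qquad
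\Lambda=\|M^{-1}N\|_M,\quad R(t)=t^{-1}+\sqrt{1+t^{-2}},
\tag{1.2}
$$

where $\|y\|_M^2=(My,y)$, and that the even and odd iterates converge at one rate.

This theory rests on the orthogonality of the residuals, which is lost when $P\ne M$. Yet for most large problems only an approximation to $M$ can be inverted cheaply. Higgins, Reed, and Szyld [8] recently ran (1.1) with incomplete Cholesky factorizations. With an accurate factorization it converged, which they found notable in view of the lost orthogonality. With a crude one, the even and odd residual norms stagnated at different levels. The variant of Diab, Frommer, and Kahl [3], which orthogonalizes each new vector against the previous two, was more robust but also failed in one test.

In this paper, we establish sharp conditions for the convergence of both methods and remove the restriction altogether with a third. Throughout, $P$ is fixed and the arithmetic is exact. Let $\eta$ be the spectral radius of $I-P^{-1}M$, and let $\kappa$ be the ratio of the extreme eigenvalues of $P^{-1}M$.

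- Iteration (1.1) converges for every $N$ and $x^{(0)}$ if and only if $\eta<1$. For $0<\eta<1$ the error is $O(m^{-(1-\eta)/(2\eta)})$, and this exponent is sharp. If $I-P^{-1}A$ has an eigenvalue off the imaginary axis, then for almost every $x^{(0)}$ the error is bounded below by a power of $m$ (Section 3).
- The variant of [3] converges linearly for every $N$ if $\kappa<4$. It can fail for every value $\kappa\ge4$ (Section 4).
- A safeguarded variant converges linearly for every $N$ and every $\kappa$ (Section 5).

None of the conditions on $P$ involves $N$, so the accuracy required of the solver does not grow with $\Lambda$. For fixed $\kappa$, the two linear rates are $1-\Omega(1/\Lambda)$ as $\Lambda\to\infty$, as in (1.2).

**Notation:** We write $\langle y,z\rangle=(Py,z)$ and use $\|\cdot\|$ for the associated vector and operator norms. Put

$$B=P^{-1}A,\qquad H=P^{-1}M,\qquad K=I-B.$$

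Then $H$ is self-adjoint for $\langle\cdot,\cdot\rangle$. If $\mu$ and $L$ are its least and greatest eigenvalues, then $\kappa=L/\mu$ and $\eta=\|I-H\|=\max\{1-\mu,L-1\}$. Thus $\eta<1$ exactly when $2P-M$ is positive definite. We also have

$$\langle By,z\rangle+\langle y,Bz\rangle=2\langle Hy,z\rangle,\qquad \|B-H\|\le L\Lambda .$$

The preconditioned residual is $v^{(m)}=-Be^{(m)}$, so $\mu\|e^{(m)}\|\le\|v^{(m)}\|\le\|B\|\,\|e^{(m)}\|$. If an iterate equals $x$, all later iterates are taken to be $x$, and the proofs concern only the earlier steps. We exclude the trivial case $A=P$, and in Section 4 the case where $A$ is a multiple of $P$.

## 2. An Alternative Formulation

In this section, we put the three methods in a common form and prove two lemmas that replace global orthogonality.

Let $\xi_0=1/\|v^{(0)}\|$, $q_0=\xi_0v^{(0)}$, $q_{-1}=0$, and $\xi_{-1}=\beta_0=\gamma_0=0$. Given real coefficients $\alpha_m$ and $\gamma_m$, define

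$$\beta_{m+1}q_{m+1}=(\alpha_mI-B)q_m+\gamma_mq_{m-1},\qquad \|q_{m+1}\|=1,\quad \beta_{m+1}\ge0, \tag{2.1}$$

$$\beta_{m+1}\xi_{m+1}=\alpha_m\xi_m+\gamma_m\xi_{m-1}, \tag{2.2}$$

$$x^{(m+1)}=\frac{q_m+\alpha_m\xi_mx^{(m)}+\gamma_m\xi_{m-1}x^{(m-1)}}{\alpha_m\xi_m+\gamma_m\xi_{m-1}} . \tag{2.3}$$

The method *breaks down* if the denominator vanishes. Otherwise, by induction, $v^{(m+1)}$ is the right side of (2.1) divided by the right side of (2.2). Hence

$$v^{(m)}=q_m/\xi_m,$$

and $\beta_{m+1}=0$ means that $x^{(m+1)}=x$.

Let $T_m$ be the tridiagonal matrix of order $m$ whose columns hold the coefficients in $Bq_j=\gamma_jq_{j-1}+\alpha_jq_j-\beta_{j+1}q_{j+1}$. Then we also have

$$x^{(m)}=x^{(0)}+[q_0\ \cdots\ q_{m-1}]\,T_m^{-1}(\|v^{(0)}\|,0,\ldots,0)^t. \tag{2.4}$$

Indeed, in both descriptions the residual polynomial is the polynomial in $B$ that generates $q_m$, scaled to equal 1 at the origin.

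Set

$$\sigma_m=\beta_m-\gamma_m,\qquad s_m=\sum_{j=0}^m\xi_j^2,\qquad \Phi_m=\xi_m(\alpha_m\xi_m+\gamma_m\xi_{m-1})=\beta_{m+1}\xi_m\xi_{m+1}.$$

Since $\gamma_m\xi_m\xi_{m-1}=\Phi_{m-1}-\sigma_m\xi_m\xi_{m-1}$,

$$\Phi_m=\sum_{j=0}^m\alpha_j\xi_j^2-\sum_{j=1}^m\sigma_j\xi_j\xi_{j-1}. \tag{2.5}$$

**Lemma 2.1:** Let $\nu>0$, and suppose that $\Phi_m\ge\nu s_m$ whenever $\xi_0,\ldots,\xi_m$ are positive. Then there is no breakdown, every $\xi_m$ is positive, and

$$s_m\ge s_0\prod_{j=2}^mR(\beta_j/\nu). \tag{2.6}$$

If in addition $\beta_j\le\nu\Lambda'$ for all $j$, then

$$\|v^{(m)}\|\le\Lambda'\,R(\Lambda')^{1-m/2}\,\|v^{(0)}\|\qquad\text{for all } m\ge1. \tag{2.7}$$

Proof:

If $\xi_m$ and $\Phi_m$ are positive, so is the denominator in (2.3). The first two claims follow by induction.

For $j\ge1$, put $t=\nu/\beta_{j+1}$, $u=\xi_j^2/s_j\in(0,1)$, and $R=R(1/t)$, so that $R^2=1+2tR$. The hypothesis gives $\xi_{j+1}^2\ge t^2s_j/u$. Therefore

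$$\frac{s_{j+1}-R^2s_{j-1}}{s_j}\ \ge\ 1+\frac{t^2}{u}-R^2(1-u)\ \ge\ 1-R^2+2tR=0 .$$

Multiplying the inequalities $s_{j+1}\ge R(\beta_{j+1}/\nu)^2s_{j-1}$ for $1\le j<m$ gives

$$s_{m-1}s_m\ge s_0s_1\prod_{j=2}^mR(\beta_j/\nu)^2.$$

This implies (2.6), because $s_j$ increases.

Finally, $\xi_{m-1}\le s_{m-1}^{1/2}$, so $\xi_m\ge\nu s_{m-1}^{1/2}/\beta_m$. Since $R$ is decreasing, (2.7) follows from (2.6). □

It remains to control $\beta_m$. Let $c_0=0$, and for $m\ge1$ define

$$d_m=\langle\beta_{m+1}q_{m+1},q_{m-1}\rangle,\qquad c_m=\gamma_md_m,\qquad
\varepsilon_m=\Big\langle\Big(\tfrac{\alpha_m+\alpha_{m-1}}2I-H\Big)q_m,\,q_{m-1}\Big\rangle .$$

**Lemma 2.2:**

$$\beta_{m+1}^2+\gamma_m^2=\|(\alpha_mI-B)q_m\|^2+2c_m\qquad(m\ge0), \tag{2.8}$$

$$\beta_md_m=c_{m-1}+\beta_m(2\varepsilon_m-\sigma_m)\qquad(m\ge1). \tag{2.9}$$

Proof:

Expanding $\|\beta_{m+1}q_{m+1}-\gamma_mq_{m-1}\|^2$ gives (2.8). By (2.1),

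$$\langle(\alpha_mI-B)q_m,q_{m-1}\rangle=d_m-\gamma_m,\qquad
\langle(\alpha_{m-1}I-B)q_{m-1},q_m\rangle=\beta_m-c_{m-1}/\beta_m .$$

The left sides add up to $2\varepsilon_m$, which gives (2.9). □

Identity (2.5) is Green's formula for the recurrence, and (2.6) is a quantitative form of the argument behind Carleman's determinacy criterion [1]. Reading convergence from the tridiagonal matrix when orthogonality has been lost is an idea of Greenbaum [7]. Lemma 2.2 is in the spirit of Paige's local analysis of the Lanczos process [12].

## 3. Error Bounds for the Original Recurrence

In this section, we bound the error in (1.1) from above and from below.

Take $\alpha_m=1$ and $\gamma_m=\beta_m$. Then $\Phi_m=s_m$ by (2.5), and (2.3) is the last line of (1.1) with $\omega_{m+1}=\xi_m^2/s_m$. Since $\rho_m=\xi_m^{-2}$, these weights satisfy $\omega_1=1$ and

$$\omega_{m+1}^{-1}=1+s_{m-1}\rho_m=1+\rho_m/(\rho_{m-1}\omega_m).$$

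Thus this choice of coefficients is (1.1), and Lemma 2.1 applies with $\nu=1$.

**Theorem 3.1:** If $0<\eta<1$, then for every $N$, every $x^{(0)}$, and all $m\ge2$, the iterates (1.1) satisfy

$$\|x^{(m)}-x\|\le\frac{\sqrt{m+1}}{1-\eta}\left[1+\frac{\eta\,(m-2)}{L\Lambda+4}\right]^{-1/(2\eta)}\|v^{(0)}\| .$$

Proof:

*The growth of $\beta_m$.* Let $\Gamma=\eta+L\Lambda$, so that $\|K\|\le\Gamma$. Here $\sigma_m=0$ and $|\varepsilon_m|\le\eta$. By (2.9), $c_m=c_{m-1}+2\beta_m\varepsilon_m$, and so by (2.8),

$$\beta_m^2+\beta_{m+1}^2\le\Gamma^2+4\eta\sum_{j=1}^m\beta_j .$$

We claim that

$$\beta_m+\beta_{m+1}\le2\Gamma+(2m+1)\eta\qquad\text{for all } m\ge0. \tag{3.1}$$

If this holds for all smaller indices, then

$$2\sum_{j=1}^m\beta_j=\beta_m+\sum_{j=0}^{m-1}(\beta_j+\beta_{j+1})\le\beta_m+2\Gamma m+\eta m^2 .$$

Since $\eta\le\Gamma$, it follows that

$$(\beta_m-\eta)^2+\beta_{m+1}^2\le\Gamma^2+\eta^2+4\eta\Gamma m+2\eta^2m^2\le2(\Gamma+\eta m)^2 .$$

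The Cauchy–Schwarz inequality now gives (3.1).

*The growth of $s_m$.* The function $\phi(t)=\log R(t)=\operatorname{arsinh}(1/t)$ is positive, decreasing, and convex, and

$$\phi(t)\ge\log(1+1/t)\ge\frac{1}{t+\frac12}.$$

Let $D=L\Lambda+4$, which is at least $\Gamma+\frac12+\frac52\eta$. By (2.6) and (3.1),

$$
\log\frac{s_m}{s_0}\ \ge\ \sum_{j=2}^{m-1}\phi\Big(\frac{\beta_j+\beta_{j+1}}2\Big)\ \ge\ \sum_{j=2}^{m-1}\frac1{D+(j-2)\eta}\ \ge\ \frac1\eta\log\Big(1+\frac{\eta(m-2)}D\Big).
\tag{3.2}
$$

*The error.* With $s_{-1}=0$, the last line of (1.1) gives

$$s_je^{(j+1)}=s_{j-1}e^{(j-1)}+\xi_j^2Ke^{(j)}.$$

Hence, for either sign,

$$s_j(e^{(j+1)}\pm e^{(j)})=\pm s_{j-1}(e^{(j)}\pm e^{(j-1)})+\xi_j^2(K\pm I)e^{(j)} .$$

Since $\xi_j^2e^{(j)}=-B^{-1}\xi_jq_j$, this yields

$$s_m(e^{(m+1)}\pm e^{(m)})=-(K\pm I)B^{-1}\sum_{j=0}^m(\pm1)^{m-j}\xi_jq_j . \tag{3.3}$$

The sum has norm at most $\sqrt{(m+1)s_m}$. We have $(K-I)B^{-1}=-I$. Also $\|By\|\ge(1-\eta)\|y\|$ for every $y$, so

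$$\|(K+I)y\|^2=\|By\|^2+4\langle(I-H)y,y\rangle\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\|By\|^2 .$$

Subtracting the two equations (3.3), we obtain

$$\|e^{(m)}\|\le\frac12\Big(1+\frac{1+\eta}{1-\eta}\Big)\sqrt{\frac{m+1}{s_m}}=\frac1{1-\eta}\sqrt{\frac{m+1}{s_m}} .$$

Now use (3.2) and $s_0=\|v^{(0)}\|^{-2}$. □

The bracketed factor decays geometrically while $\eta m\le L\Lambda+4$, and only algebraically afterwards. The next theorem shows that the slowdown is real.

**Theorem 3.2:** Let $\lambda$ be an eigenvalue of $K$ with $\operatorname{Re}\lambda\ne0$, and let

$$\chi=\frac{(|\lambda+1|+|\lambda-1|)^2}{4\,|\operatorname{Re}\lambda|}.$$

For every $x^{(0)}$ outside a proper affine subspace, the iterates (1.1) satisfy

$$\inf_{m\ge0}\ (m+1)^\theta\,\|x^{(m)}-x\|>0\qquad\text{for all }\theta>(\chi-1)/2 .$$

If $\lambda$ is real and $|\lambda|\ge1$, this holds with $\theta=0$.

Proof:

Let $\ell\neq0$ be a complex row vector with $\ell K=\lambda\ell$. As $B$ is nonsingular, $\ell v^{(0)}\ne0$ for all $x^{(0)}$ outside a proper affine subspace. Fix such an $x^{(0)}$. Below, "const" denotes positive numbers independent of $m$.

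Define polynomials by $\pi_{-1}=0$, $\pi_0=1$, and

$$\beta_{m+1}\pi_{m+1}(z)=z\pi_m(z)+\beta_m\pi_{m-1}(z).$$

Then $q_m=\pi_m(K)q_0$ and $\xi_m=\xi_0\pi_m(1)$. Each $\pi_m$ has nonnegative coefficients and the parity of $m$. By induction,

$$\operatorname{Re}\Big[\big(z\pi_m(z)+\beta_m\pi_{m-1}(z)\big)\overline{\pi_m(z)}\Big]=(\operatorname{Re}z)\sum_{j=0}^m|\pi_j(z)|^2 . \tag{3.4}$$

If $\beta_{m+1}=0$, applying $\ell$ to (2.1) would make the left side of (3.4) vanish at $z=\lambda$. This is impossible, so the iteration does not terminate.

Since $\ell q_m=\pi_m(\lambda)\,\ell q_0$ and $\|q_m\|=1$,

$$|\pi_m(\lambda)|=|\pi_m(-\lambda)|\le\text{const}. \tag{3.5}$$

If $\lambda$ is real and $|\lambda|\ge1$, then $\pi_m(1)\le|\pi_m(\lambda)|$. Thus $\xi_m$ is bounded, which proves the last claim.

For the main claim, we use only (3.5) and may assume that $\operatorname{Re}\lambda>0$. Let $F=\pi_m+\pi_{m+1}$. By (3.4),

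$$\beta_{m+1}|F(z)|^2\ge4\beta_{m+1}\operatorname{Re}\big[\pi_{m+1}(z)\overline{\pi_m(z)}\big]\ge4\operatorname{Re}z\qquad\text{for }\operatorname{Re}z>0 .$$

Therefore, for $0<\delta<\min\{1,\operatorname{Re}\lambda\}$, the function

$$u(z)=\log\frac{\beta_{m+1}|F(z)|^2}{4\delta}$$

is positive and harmonic in the half-plane $\operatorname{Re}z>\delta$. Harnack's inequality gives $u(1)\le\chi_\delta u(\lambda)$, where

$$\chi_\delta=\frac{|\lambda+1-2\delta|+|\lambda-1|}{|\lambda+1-2\delta|-|\lambda-1|}\ge1,\qquad \chi_\delta\to\chi\ \text{ as }\delta\to0 .$$

Together with (3.5), this shows that

$$\pi_m(1)^2\le F(1)^2\le\text{const}\cdot\beta_{m+1}^{\chi_\delta-1}.$$

By (2.1), $\beta_{m+1}\le\beta_m+\|K\|$, so $\beta_{m+1}\le(m+1)\|K\|$. Hence

$$\|v^{(m)}\|=1/\xi_m\ge\text{const}\cdot(m+1)^{-(\chi_\delta-1)/2}.$$

Choose $\delta$ so small that $(\chi_\delta-1)/2\le\theta$. □

**Corollary 3.3:** Fix $M$ and $P$.

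(a) Iteration (1.1) converges for every $N$, $b$, and $x^{(0)}$ if and only if $2P-M$ is positive definite.

(b) If $0<\eta<1$ and $\eta$ or $-\eta$ is an eigenvalue of $K$ (as it is when $N=0$), then for almost every $x^{(0)}$,

$$\lim_{m\to\infty}\frac{\log\|x^{(m)}-x\|}{\log m}=-\frac{1-\eta}{2\eta}.$$

(c) If $\operatorname{trace}(P^{-1}M)\ne n$, then for every $N$ and almost every $x^{(0)}$ the error is bounded below by a power of $m$. In particular, the convergence is not linear.

Proof:

Sufficiency in (a) follows from Theorem 3.1, or from (1.2) when $\eta=0$. If $L\ge2$, take $N=0$ and apply the last claim of Theorem 3.2 with $\lambda=1-L$.

For (b), combine the two theorems, noting that $\chi=1/\eta$ when $\lambda=\pm\eta$.

For (c), $\operatorname{trace}K=n-\operatorname{trace}(P^{-1}M)\neq0$, so some eigenvalue of $K$ has nonzero real part. □

The condition in (a) is the classical one for $M=P-(P-M)$ to be a convergent splitting. It holds for symmetric Gauss–Seidel, and for the no-fill incomplete Cholesky factorization of a symmetric M-matrix [11]. The condition in (c) holds whenever $P-M$ is semidefinite and nonzero. When $\eta$ is close to 1, the exponent in (b) is close to 0, which may account for the stagnation reported in [8].

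Golub and Overton [6] analyzed inexact solves in the Chebyshev and Richardson iterations, whose coefficients are chosen in advance. In (1.1) the coefficients depend on the iterates, and it is their drift, bounded in (3.1), that determines the rate.

Theorem 3.1 also applies to LSQR [13] with an inexact transpose.

**Corollary 3.4:** Suppose that LSQR for minimizing $\|Gy-g\|_2^2+\zeta^2\|y\|_2^2$, with $\zeta>0$, is run with a fixed matrix $\tilde G$ in place of $G^t$. If $\eta=\|G-\tilde G^t\|_2/(2\zeta)$ lies in $(0,1)$, then its $k$th iterate converges to the solution $y$ of $(\tilde GG+\zeta^2I)y=\tilde Gg$, with error $O(k^{-(1-\eta)/(2\eta)})$.

Proof:

Take $P=I$, $x^{(0)}=0$, and

$$A=\begin{pmatrix}I&G/\zeta\\-\tilde G/\zeta&I\end{pmatrix},\qquad b=\begin{pmatrix}g/\zeta\\0\end{pmatrix}.$$

Then $\|I-M\|=\eta$, and the second block of $x$ is $y$.

Recurrence (2.1) is the bidiagonalization performed by LSQR. Up to sign, the $q_m$ are $(u_1,0),(0,w_1),(u_2,0),\ldots$, where $u_j$ and $w_j$ are its left and right vectors. The numbers $\zeta\beta_1,\ldots,\zeta\beta_{2k}$ are the entries of its $(k+1)\times k$ bidiagonal matrix $D_k$. After reordering and changes of sign, $T_{2k+1}$ has the form of $A$, with $D_k$ and $D_k^t$ in place of $G$ and $\tilde G$.

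By (2.4), the second block of $x^{(2k+1)}$ is

$$[w_1\ \cdots\ w_k]\,(D_k^tD_k+\zeta^2I)^{-1}D_k^t\,(\|g\|_2,0,\ldots,0)^t,$$

which is the $k$th LSQR iterate. Now apply Theorem 3.1. □

Lorenz and Schneppe [10] obtained a condition of the same type for the Chambolle–Pock method.

## 4. Local Orthogonalization

In this section, we show that orthogonalizing against the two previous vectors stops the drift of $\beta_m$ and restores linear convergence, provided that $\kappa<4$. The coefficients are

$$\alpha_m=\langle Bq_m,q_m\rangle,\qquad \gamma_m=\langle Bq_m,q_{m-1}\rangle . \tag{4.1}$$

By (2.4), this is the Galerkin method of [3] with a fixed preconditioner (Algorithm 5 of [8]). It is also Saad's incomplete orthogonalization method [14], with two previous vectors, in the inner product $\langle\cdot,\cdot\rangle$.

**Theorem 4.1:** If $\kappa<4$, then for every $N$ and $x^{(0)}$ the method (4.1) does not break down, and

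$$\|v^{(m)}\|\le\Lambda_1R(\Lambda_1)^{1-m/2}\,\|v^{(0)}\|\quad\text{for all } m\ge1,\qquad
\Lambda_1=\frac{3\,(2\kappa\Lambda+\kappa-1)}{2\,(4-\kappa)} .$$

For every $\kappa\ge4$, there is a system of order 3, with $P=I$, and an initial guess for which $\|v^{(m)}\|\ge\|v^{(0)}\|>0$ for all $m$.

Proof:

By induction, any three consecutive vectors $q_j$ are orthonormal. Thus $d_j=c_j=0$, and (2.9) gives

$$\sigma_j=2\varepsilon_j=-2\langle Hq_j,q_{j-1}\rangle.$$

Put $y_j=\xi_jq_j$ for $0\le j\le m$, and $y_j=0$ for all other integers $j$. Since $\langle Hy,z\rangle=(My,z)$, equation (2.5) becomes

$$\Phi_m=\sum_j\big[(My_j,y_j)+2(My_j,y_{j-1})\big].$$

This can be rewritten as

$$\Phi_m=\sum_j\Big[\tfrac1{12}\|y_{j-1}-y_{j+1}\|_M^2+\tfrac7{36}\|y_{j-1}+2y_j+y_{j+1}\|_M^2-\tfrac19\|y_{j-1}-y_j+y_{j+1}\|_M^2\Big].$$

Indeed, the bracket is the quadratic form in $(y_{j-1},y_j,y_{j+1})$ with coefficient matrix

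$$\begin{pmatrix}1/6&1/2&0\\1/2&2/3&1/2\\0&1/2&1/6\end{pmatrix}.$$

Now use $\mu\|y\|^2\le\|y\|_M^2\le L\|y\|^2$ and the orthogonality of $y_{j-1},y_j,y_{j+1}$. This gives

$$\Phi_m\ge\Big(\frac{2}{12}+\frac{42}{36}\Big)\mu s_m-\frac39Ls_m=\frac{4\mu-L}3\,s_m .$$

The Rayleigh quotient $\alpha_m$ minimizes $\|(\alpha I-B)q_m\|$ over $\alpha$. Therefore

$$\|(\alpha_mI-B)q_m\|\le\Big\|\frac{L+\mu}2I-B\Big\|\le\Gamma_1\equiv\frac{L-\mu}2+L\Lambda, \tag{4.2}$$

and $\beta_{m+1}\le\Gamma_1$ by (2.8). Apply Lemma 2.1 with $\nu=(4\mu-L)/3$ and $\Lambda'=\Gamma_1/\nu=\Lambda_1$.

For the second claim, let $S$ be a cyclic permutation matrix of order 3, and let $A=I+tS$ with $1\le t<2$. The eigenvalues of $M$ are $1+t$ and $1-t/2$, so $\kappa$ takes every value in $[4,\infty)$ as $t$ varies. If $v^{(0)}$ is a coordinate vector, then

$$q_m=(-S)^mq_0,\qquad \alpha_m=1,\qquad \gamma_m=0,\qquad \beta_{m+1}=t.$$

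Hence $\|v^{(m)}\|=t^m$. □

As $\kappa\to1$, we have $\Lambda_1\to\Lambda$, and the bound asks for asymptotically twice as many steps as (1.2). By comparison, the estimates of Eisenstat, Elman, and Schultz [5] and Spillane [15] for truncated minimal residual methods require a number of steps proportional to $\Lambda^2$.

Diab, Frommer, and Kahl [3] also allow the solver to vary from step to step, and they give a residual estimate in that setting. We know of no earlier threshold on $P$ that is independent of $N$.

## 5. A Safeguarded Recurrence

In this section, we remove the restriction $\kappa<4$.

The two preceding methods fail for opposite reasons. In (1.1) we have $\sigma_m=0$, so $\Phi_m$ is large, but $\beta_m$ can drift. In (4.1), $\beta_m$ is bounded, but $\sigma_m$ can be large enough to make $\Phi_m$ too small. We therefore use (4.1) with a cap on $\sigma_m$.

Let $\alpha_m=\langle Bq_m,q_m\rangle$, and for $m\ge1$ let

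$$h_m=\langle Bq_m,q_{m-1}\rangle,\qquad
\tau_m=\tfrac12\big(|\varepsilon_m|+\sqrt{\alpha_m\alpha_{m-1}}\,\big),\qquad
\gamma_m=\max\{h_m,\ \beta_m-\tau_m\}. \tag{5.1}$$

Consecutive vectors $q_j$ are orthogonal, by induction. Hence $\varepsilon_m=-\langle Hq_m,q_{m-1}\rangle$ and $d_m=\gamma_m-h_m\ge0$. By (2.9),

$$2\varepsilon_m=\beta_m-h_m-c_{m-1}/\beta_m . \tag{5.2}$$

The safeguard thus costs only scalar operations. If the vectors $Pq_m$ are carried along, a step takes one product with $A$, one solve with $P$, and three inner products. No spectral information is used.

**Theorem 5.1:** For every symmetric positive definite $P$, every $N$, and every $x^{(0)}$, the method (5.1) does not break down, and

$$\|v^{(m)}\|\le\Lambda_2R(\Lambda_2)^{1-m/2}\,\|v^{(0)}\|\quad\text{for all } m\ge1,\qquad \Lambda_2=\kappa^2(2\Lambda+3).$$

It coincides with (4.1) if $\kappa\le2$, and with (1.1) if $P=M$.

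Proof:

*A lower bound for $\Phi_m$.* Since $H-\mu I$ is positive semidefinite and $q_j\perp q_{j-1}$, we have $\varepsilon_j^2\le(\alpha_j-\mu)(\alpha_{j-1}-\mu)$. Suppose that $\xi_0,\ldots,\xi_m$ are positive. As $\sigma_j\le\tau_j$, the arithmetic–geometric mean inequality gives

$$\sigma_j\xi_j\xi_{j-1}\le\tfrac12\Big[\big(\alpha_j-\tfrac\mu2\big)\xi_j^2+\big(\alpha_{j-1}-\tfrac\mu2\big)\xi_{j-1}^2\Big].$$

Hence $\Phi_m\ge\frac\mu2s_m$ by (2.5).

*An upper bound for $\beta_m$.* Wielandt's inequality [9] states that, for orthogonal $y$ and $z$,

$$|\langle Hy,z\rangle|\le\frac{\kappa-1}{\kappa+1}\sqrt{\langle Hy,y\rangle\langle Hz,z\rangle}.$$

Therefore

$$|\varepsilon_m|\le(1-1/\kappa)\,\tau_m,\qquad 0<\tau_m\le L. \tag{5.3}$$

Also, (4.2) still holds, and it implies that $|h_m|\le\Gamma_1$.

Suppose first that $\kappa\le2$. If $c_{m-1}=0$, then (5.2) and (5.3) give $\beta_m-h_m=2\varepsilon_m\le\tau_m$. Thus $\gamma_m=h_m$ and $c_m=0$. By induction the method is (4.1), and $\beta_{m+1}\le\Gamma_1$. If moreover $P=M$, then $\alpha_m=1$ and $\varepsilon_m=0$. In that case $\gamma_m=\beta_m$, and the method is (1.1).

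Now suppose that $\kappa>2$, and consider a step at which $c_m>\max\{c_{m-1},0\}$. Then $d_m>0$ and $\gamma_m=\beta_m-\tau_m>0$. By (2.9),

$$0<c_m-c_{m-1}=2\beta_m\varepsilon_m-\tau_m(\beta_m+d_m).$$

With (5.3), this gives $d_m<(1-2/\kappa)\beta_m$. On the other hand,

$$d_m=\beta_m-\tau_m-h_m\ge\beta_m-L-\Gamma_1 .$$

Hence $\beta_m<\kappa(L+\Gamma_1)/2$, and

$$c_m=\gamma_md_m<\beta_m^2<\kappa^2(L+\Gamma_1)^2/4 .$$

At every other step, $c_m\le\max\{c_{m-1},0\}$. Since $c_0=0$, the bound $c_m\le\kappa^2(L+\Gamma_1)^2/4$ holds for all $m$. By (2.8),

$$\beta_{m+1}^2\le\Gamma_1^2+\tfrac12\kappa^2(L+\Gamma_1)^2\le\kappa^2(L+\Gamma_1)^2 .$$

In both cases,

$$\beta_{m+1}\le\kappa(L+\Gamma_1)\le\kappa L(\Lambda+\tfrac32)=\tfrac\mu2\Lambda_2.$$

Apply Lemma 2.1 with $\nu=\mu/2$. □

We do not claim that the factor $\kappa^2$ is sharp. The extragradient method, with a suitable step length, reduces the error by a fixed factor in $O(\kappa(1+\Lambda))$ steps [16]. However, it does not become the Generalized Conjugate Gradient Method when $P=M$, whereas (5.1) then has all the properties proved in [4].
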